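# How many proximal steps are needed to approach a critical point of a smooth quasiconvex function?

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a quasiconvex function on an infinite-dimensional Hilbert space, with $L$-Lipschitz gradient and initial gap at most $\Delta$. We determine how many exact global proximal steps, of size at most $\lambda$, a randomized method needs to reach $|\nabla f|\le\varepsilon$. Put $\kappa=\lambda L$ and $K=L\Delta/\varepsilon^2$. For $1\le\kappa\le K$ the answer is, up to a factor $K^{o(1)}$,
$$\kappa^{-1}\inf_{j\ge0}\big(K\kappa^{1-2^{-j}}\big)^{4/(5-3^{-j})}.$$
Up to that factor, the classical proximal method is therefore optimal when $\kappa\ge K^{1/3}$. Below this threshold a randomized inertial method has a better exponent, and the optimal rate passes through infinitely many regimes.

**Keywords** Quasiconvex minimization · Proximal algorithm · Inertial algorithm · Oracle complexity

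**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $f:\mathcal H\to\mathbb R$ be quasiconvex, continuously differentiable and bounded from below. We are interested in the cost of finding an *$\varepsilon$-critical point*, that is, a point where $|\nabla f|\le\varepsilon$, by means of proximal steps
$$y\in\operatorname{prox}_\lambda(v):=\operatorname{argmin}_{x\in\mathcal H}\Big\{f(x)+\frac1{2\lambda}|x-v|^2\Big\}.\tag{1}$$
The classical method takes $x_{n+1}\in\operatorname{prox}_\lambda(x_n)$. Inertial variants come from the heavy ball equation [1], and Goudou and Munier [4] brought them to quasiconvex objectives. With the aim of speeding up the classical method, Maingé [12] combined inertia with relaxation:
$$v_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n\in\operatorname{prox}_{\lambda_n}(v_n),\quad x_{n+1}=(1-w_n)v_n+w_ny_n.\tag{2}$$

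**Theorem 1.1** ([12]) *Suppose that $f$ has a minimizer, $\inf\lambda_n>0$, $0<\inf w_n\le\sup w_n<2$, $0\le\theta_n\le\theta<1$ and $\sum\theta_n|x_n-x_{n-1}|^2<\infty$. Then the sequence (2) converges weakly to a critical point. The convergence is strong if this point is not a minimizer.*

This result does not say whether any speed is gained. If $f(0)-\inf f\le\Delta$, the classical method finds an $\varepsilon$-critical point within $2k+1$ steps, where $k=\Delta/(\lambda\varepsilon^2)$. For convex $f$, inertia is known to accelerate proximal steps [5], and $O(\sqrt k\log k)$ steps suffice (apply [3] to the Moreau envelope). For general smooth functions, the order $\varepsilon^{-2}$ cannot be improved by methods that use derivatives [2]. Intermediate classes, such as quasar-convex [7,8] and weakly convex functions [11], have been studied with local oracles. For quasiconvex functions, rates in function values are available for normalized gradient steps [6,9,14].

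**Remark 1.1** Lower bounds for local oracles do not settle our question. If $\nabla f$ is $L$-Lipschitz and $\lambda L$ is large, then (1) is a nonconvex global optimization problem, and its solution can reveal distant parts of $f$. Lower bounds against proximal oracles were obtained in [16] for convex problems.

We answer the question for the whole range of stepsizes. Put
$$\kappa=\lambda L,\qquad K=\frac{L\Delta}{\varepsilon^2},\qquad \mathcal N(K)=\frac1\kappa\inf_{j=0,1,2,\dots}\big(K\kappa^{1-2^{-j}}\big)^{4/(5-3^{-j})},\tag{3}$$
and assume $1\le\kappa\le K$. (For $\kappa>K$, two classical steps suffice.) For every $\eta>0$, a randomized inertial method needs at most $C_\eta K^\eta\mathcal N(K)$ proximal steps of size at most $\lambda$ (Theorem 3.1). In infinite dimension, every randomized method needs at least $c_\eta K^{-\eta}\mathcal N(K)$ such steps (Theorem 3.2). The first regimes of (3) are as follows.

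| Range | $\mathcal N(K)$ |
|---|---|
| $\kappa\le K\le\kappa^3$ | $K/\kappa$ |
| $\kappa^3\le K\le\kappa^{19/4}$ | $K^{6/7}\kappa^{-4/7}$ |
| $\kappa^{19/4}\le K\le\kappa^{15/2}$ | $K^{9/11}\kappa^{-17/44}$ |

For $\kappa>1$, the term $j+1$ of (3) takes over from the term $j$ at $\log K/\log\kappa=\frac{15}4(\frac32)^j+2^{-j-2}-1$. The exponents of $K$ decrease to $4/5$, which is the value at $\kappa=1$.

Since $K/\kappa=k$, the exponent of the classical method can be improved exactly when $\lambda L$ is polynomially smaller than $K^{1/3}$. In particular, if no Lipschitz constant is prescribed, as in Theorem 1.1, then no choice of $\theta_n$ and $w_n$ in (2) improves the exponent of $\varepsilon^{-2}$ for bounded stepsizes (Corollary 3.1).

**Remark 1.2** Only oracle calls are counted. Our method knows $L,\Delta,\varepsilon$, stores earlier gradients and is not of the form (2). It borrows normalized gradient steps from [14], localization by cuts from bundle methods [10], and the choice of the inertial coefficient by bisection from [7]. The lower bound follows the principle of hiding coordinates along a chain [2,3,13,16], and uses the smoothed maximum of [15].

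## 2 Basic results and preliminaries

We first fix the model of computation.

**Definition 2.1** Consider quasiconvex functions $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A *call* consists in choosing $v\in\mathcal H$ and $\lambda'\in(0,\lambda]$. It returns $f(v)$, $\nabla f(v)$, a point $y\in\operatorname{prox}_{\lambda'}(v)$ and $f(y)$. A *method* chooses each call measurably from the earlier answers and a random seed. It *succeeds* if one of the points $v$ or $y$ is $\varepsilon$-critical. The *complexity* is the least number of calls with which some method succeeds with probability at least $1/2$, for every such $f$ and every rule selecting $y$.

**Remark 2.1** The set (1) is nonempty [12, Proposition 2.1], and $\nabla f(y)=(v-y)/\lambda'$. Replacing $f$ by $L\varepsilon^{-2}f(\varepsilon\,\cdot/L)$ turns $(L,\varepsilon,\lambda,\Delta)$ into $(1,1,\kappa,K)$. Quasiconvexity gives
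$$f(z)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),z-y\rangle\le0.\tag{4}$$
We call the half-space in (4) the *cut at $y$*. Being weakly lower semicontinuous, $f$ attains its minimum on every closed ball $B(x,D)$.

**Proposition 2.1** *Consider classical steps of size $\kappa$ from $x$, all producing gradients of norm greater than $1$. Each step lowers $f$ by more than $\kappa/2$. If the decrease before the last step is at most $\Gamma$, then the last point $x'$ satisfies $|x'-x|\le2\Gamma+\sqrt{2\kappa(f(x)-f(x'))}$.*

*Proof* A step of length $s>\kappa$ lowers $f$ by at least $s^2/(2\kappa)>s/2$. □

For $n\ge1$ define
$$\varphi_j(n)=\max_{0\le l\le j}\kappa^{2^{-l}-1}(\kappa n)^{(5-3^{-l})/4},\qquad\varphi=\sup_j\varphi_j.$$
The inverse of $\varphi$ is $\mathcal N$. Let $\mathcal N_j$ be the inverse of $\varphi_j$.

**Proposition 2.2** *We have $\varphi_j(n)=\kappa n$ for $1\le n\le\kappa^2$, and $t\varphi_j(n)\le\varphi_j(tn)\le t^{5/4}\varphi_j(n)$ for $t\ge1$. If $N=\kappa^{1/2}n^{3/2}$, then*
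$$\varphi_{j+1}(N)\ge\sqrt{\kappa nN\varphi_j(n)},\quad\text{with equality if }n\ge\kappa.\tag{5}$$
*The same assertions hold with $\varphi$ in place of $\varphi_j$ and $\varphi_{j+1}$.*

*Proof* All exponents of $n$ lie in $[1,5/4]$, and the term $l=0$ is a largest one at $n=\kappa^2$. This gives the first two assertions. Since $\kappa N=(\kappa n)^{3/2}$, inserting the term $l$ in the right side of (5) produces the term $l+1$ at $N$. The remaining term $\kappa N$ is no larger when $n\ge\kappa$, because then $n^2\ge N$. □

Three further tools will be needed. The first adapts the line search of [7] to a nonconvex Moreau envelope.

**Proposition 2.3** *Let $F:\mathcal H\to\mathbb R$ be such that $E(w)=\min_y\{F(y)+|y-w|^2/(2\kappa)\}$ is always attained. Given $x,v$ and $\beta>0$, solving $O(\log(2+|x-v|^2/\beta))$ of these problems yields $w\in[x,v]$ and a corresponding minimizer $y$ such that $p=(w-y)/\kappa$ satisfies*
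$$F(y)+\tfrac\kappa2|p|^2\le F(x),\qquad\langle p,w-v\rangle\le\beta/4.\tag{6}$$

*Proof* Put $w_s=x+s(v-x)$, and note that $E(w_0)\le F(x)$. If $E(v)\le F(x)$, take $w=v$. Otherwise bisect, keeping $s<s'$ with $E(w_s)\le F(x)<E(w_{s'})$. Using the minimizer at $w=w_s$ as a competitor at $w_{s'}$ gives $\langle p,x-v\rangle\le(s'-s)|x-v|^2/(2\kappa)$. Finally, $w-v=(1-s)(x-v)$. □

**Proposition 2.4** *Let $Z$ be closed and convex, let $a>0$, and let $v_{i+1}$ be the projection of $v_i-ap_i$ on $Z$. For every $z\in Z$,*
$$\sum_i\langle p_i,v_i-z\rangle\le\frac{|v_0-z|^2}{2a}+\frac a2\sum_i|p_i|^2.$$

*Proof* Expand $|v_{i+1}-z|^2\le|v_i-ap_i-z|^2$ and sum. □

**Proposition 2.5** *For $\delta>0$ let $\operatorname{smax}_\delta(a)=\max_\pi\{\langle\pi,a\rangle+\frac\delta2(1-|\pi|^2)\}$, where $\pi$ ranges over probability vectors. This function is convex, nondecreasing in $\delta$ and in each $a_j$, and lies between $\max a$ and $\max a+\delta/2$. Its gradient is a probability vector and is $1/\delta$-Lipschitz. The $j$th entry of the gradient vanishes if $a_j\le\max a-\delta$.*

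*Proof* The gradient is the projection of $a/\delta$ on the simplex. Its entries are $(a_j-\nu)_+/\delta\le1$ for some $\nu$, so $\nu\ge\max a-\delta$. The rest follows from the definition. □

## 3 Complexity analysis

Two theorems are proved in this section. The upper bound uses the equality in (5) to build a method by recursion on $j$. The lower bound uses the inequality in (5) to fit together obstacles at all scales.

For the upper bound we normalize $L=\varepsilon=1$ and $\lambda=\kappa$. The whole computation *stops* as soon as it meets a gradient of norm at most $1$. We prove the following statement by induction on $j$.

$(D_j)$ *For every $\eta>0$ there is a randomized procedure $\mathrm{Drop}(x,K)$, defined for all $x$ and all $K\ge\kappa$, whose expected number of calls is $\lesssim K^\eta\mathcal N_j(K)$. It either stops or returns a point $x'$ with*
$$f(x)-f(x')\ge K,\qquad|x'-x|\lesssim K+\sqrt{\kappa(f(x)-f(x'))}.\tag{7}$$

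Here $\lesssim$ hides a factor $C(\log2K)^C$, where $C$ depends only on $j$ and $\eta$. In Lemma 3.2, $D$ takes the place of $K$ in this factor. Proposition 2.1 gives $(D_0)$.

The basic procedure either lowers $f$ or proves that a sublevel set has receded in a given direction. Given a unit vector $u$, a point $o$ and $\Lambda>0$, put
$$d(x)=\langle u,o-x\rangle+\frac{|x-o|^2}{2\Lambda},\qquad\text{so that}\quad|\nabla d|^2=1+\frac{2d}\Lambda.$$
Let $0\le\rho\le\Lambda$, let $m\ge\kappa$ and $g=\sqrt m$, and let $\Pi$ be closed and convex. We say that *there is a barrier at level $t$* if
$$\{f\le t\}\subset\Pi\subset\{d\ge\rho\},\qquad f(x)>t+g\min\{\rho-d(x),8\kappa g\}\ \text{ whenever }d(x)<\rho.\tag{8}$$
There is then a barrier at every lower level as well.

The input consists of a point $b$, a number $M\ge m$ and an integer $\ell\ge1$. Set
$$\delta=\frac{\sqrt M}{20},\quad\beta=\frac{g\delta}\ell,\quad r=\sqrt{8\Lambda\delta},\quad a=r\sqrt{\frac\kappa{5M}},\quad\nu=\frac{4r}\beta\sqrt{\frac{5M}\kappa}.$$
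Let $Z=\Pi\cap\{d\le\rho+\delta\}$ and $F_\mu=f+\mu(d-\rho)$. By completing the square, a proximal step of size $\kappa$ for $F_\mu$ costs one call for $f$, with stepsize $(1/\kappa+\mu/\Lambda)^{-1}$.

**Inertial Proximal Procedure:**

- Step 0. If $Z=\emptyset$, declare failure. Otherwise choose $v\in Z$, and set $x=b$ and $\mu=\beta/\max\{\delta,d(b)-\rho\}$.
- Step 1. Compute $w,y,p$ satisfying (6) for $F_\mu$.
- Step 2. If $f(y)\le f(b)-2M$, return $b^+=y$. Otherwise, if $|\nabla f(y)|\ge\sqrt{6M}$, return $b^+=y-\sqrt{6M}\,\nabla f(y)/|\nabla f(y)|$. Both cases are a *success*.
- Step 3. Set $x=y$. If $\mu(d(y)-\rho)\le\beta$, double $\mu$. Otherwise record $y$ and replace $v$ by the projection of $v-ap$ on $Z$. If more than $\nu$ points have been recorded, declare failure. If not, go to Step 1.

On failure, $b^+$ is a point of least value among $b$ and the recorded points, and $\Pi^+$ is the intersection of $\Pi$ with the cuts at the recorded points.

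**Lemma 3.1** *Assume that there is a barrier at level $f(b)+M$ and that $d(b)\le2^\ell\delta$. Then Step 1 is executed at most $\nu+\ell+2$ times, and the following hold.*

(i) *On success, $f(b^+)\le f(b)-2M$.*

(ii) *On failure, $\{f\le f(b^+)\}\subset\Pi^+\subset\{d>\rho+\delta\}$.*

(iii) *For every nonempty convex $\Omega\supset Z$, all iterates $x$ satisfy $\operatorname{dist}(x,\Omega)\le\operatorname{dist}(b,\Omega)+O(\sqrt{(\nu+\ell)\kappa M})$. The same holds for $b^+$, with the additional term $O(\sqrt{\kappa(f(b)-f(b^+))})$.*

*Proof* We show inductively that, on entering Step 1, we have $x\in\Pi$, $\mu\le\beta/\delta\le g$ and $F_\mu(x)\le f(b)+M/2$.

Suppose that $e=\rho-d(y)>0$. Since $w\in\Pi$ and $|\nabla d|\le2$ on $\{d\le\rho\}$, we have $|w-y|\ge e/2$. Then (8) gives
$$F_\mu(y)+\tfrac\kappa2|p|^2>f(b)+M+g\min\{e,8\kappa g\}-ge+\frac{e^2}{8\kappa}\ge f(b)+M,$$
contrary to (6). Hence $d(y)\ge\rho$, so $f(y)\le F_\mu(y)\le f(b)+M/2$ and $y\in\Pi$.

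Suppose next that $d(y)<\rho+2\delta$. Since $|\nabla d|\ge1$ on $\{d\ge0\}$, some $y'$ within $2\delta$ of $y$ has $d(y')<\rho$. Therefore
$$M/2<f(y')-f(y)\le2\delta|\nabla f(y)|+2\delta^2,$$
which forces $|\nabla f(y)|\ge\sqrt{6M}$. So Step 3 is reached only when $d(y)-\rho\ge2\delta$.

Consequently $\mu$ never exceeds $\beta/\delta$, and it is doubled at most $\ell$ times. Initially $F_\mu(b)\le f(b)+\beta$, and each doubling adds at most $\beta$. As $(\ell+1)\beta\le M/2$, the induction is complete. The bound on the number of passes follows. So does (i), because the gradient step in Step 2 lowers $f$ by at least $3M$.

In the passes that reach Step 3 we have $F_\mu(y)\ge f(y)>f(b)-2M$. Summing (6) over these passes gives
$$\sum|p|^2\le5M/\kappa.\tag{9}$$

For (ii), the first inclusion follows from (4). Suppose that $z\in Z\cap\Pi^+$. At a recorded point, $p=\nabla f(y)+\mu\nabla d(y)$, so
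$$\langle p,y-z\rangle\ge\mu(d(y)-\rho-\delta)\ge\tfrac12\mu(d(y)-\rho)>\beta/2.$$
By (6), it follows that $\langle p,v-z\rangle>\beta/4$. The set $Z$ has diameter at most $r$, as one sees by evaluating $d$ at a midpoint. Proposition 2.4 and (9) now bound the number of recorded points by $\nu$, a contradiction.

Finally, passing from $x$ to $w$ does not increase the distance to $\Omega$, and $|y-w|=\kappa|p|$. Thus (9) and the Cauchy–Schwarz inequality give (iii) for the iterates. In a successful pass, use in addition $|y-w|^2\le2\kappa(f(b)+M/2-f(y))$. □

The next lemma draws the direction $u$ at random, so that the sublevel sets are unlikely to recede far.

**Lemma 3.2** *Assume $(D_j)$ and fix $\eta>0$. For every $D\ge\kappa^3$ larger than a constant, there is a procedure $\mathrm{Search}(x_0,D)$ with expected cost $\lesssim D^\eta\mathcal N_{j+1}(D)$. It stops or returns $b$ with*
$$f(b)\le f(x_0),\qquad|b-x_0|\lesssim D+\sqrt{\kappa(f(x_0)-f(b))}.\tag{10}$$
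*With probability at least $1/2$, it stops or achieves*
$$f(b)\le\max\Big\{\min_{B(x_0,D)}f,\ f(x_0)-D\Big\}.\tag{11}$$

*Proof* Put $N=\mathcal N_{j+1}(D)\ge\kappa^2$, and define $n\ge\kappa$ by $N=\kappa^{1/2}n^{3/2}$. Set $m=\varphi_j(n)$, $H=D/\sqrt N$, $\Lambda=NH$ and $\ell=\lceil2\log_2D\rceil$. For large $D$ we have $N\ge4$, and Proposition 2.2 gives
$$\kappa n\le m\le D,\qquad H=\sqrt{\kappa nm}\ge\sqrt D,\qquad\Lambda=\kappa n^2\sqrt m.\tag{12}$$
To *drop* will mean to replace $b$ by $\mathrm{Drop}(b,m)$. The following procedure returns $b$ as soon as $\rho>4H$ or $f(b)\le f(x_0)-D$.

- Step 0. For $0\le i<\lceil N\rceil$, put $u_i=\nabla f(x_i)/|\nabla f(x_i)|$ and let $x_{i+1}$ be the projection of $x_i-Hu_i$ on $B(x_0,D)$. Let $b$ be the best of these points $x_i$. Draw one of these indices $i$ uniformly, and set $u=u_i$, $o=x_i$, $\rho=0$. Let $\Pi$ be the cut at $o$. Drop $\lceil8\kappa\rceil$ times.
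- Step 1. Drop once and set $M=m$.
- Step 2. Run the inertial procedure and replace $b$ by $b^+$. On success, triple $M$ and repeat Step 2. On failure, replace $\Pi$ by $\Pi^+$ and $\rho$ by $\rho+\delta$, drop $\lceil\sqrt{M/m}\rceil$ times, and go to Step 1.

*Barriers.* We claim that on entering Step 1 there is a barrier at level $f(b)$. This holds the first time, because $f>f(o)\ge f(b)+8\kappa g^2$ on $\{d<0\}$. Given the claim, Lemma 3.1(i) shows that each of the ensuing runs has a barrier at level $f(b)+M$. After a failure, Lemma 3.1(ii) and the old barrier give a barrier for $(\Pi^+,\rho+\delta)$ at level $f(b^+)-g\delta$. The subsequent drops go below this level, which proves the claim.

*Sums of scales.* Between two visits to Step 1, the values of $M$ grow geometrically. The last value is at most the decrease of $f$ achieved since the earlier visit. Also $M<D$, and each failure raises $\rho$ by $\sqrt M/20$. Summing over all runs of the inertial procedure, we obtain
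$$\sum M=O(D),\qquad\sum\sqrt{M/m}=O(H/\sqrt m)=O(\sqrt{\kappa n}).\tag{13}$$
By (12), $\nu=O(\ell n(M/m)^{1/4})$, and so $\sqrt{(\nu+\ell)\kappa M}\lesssim M$.

*Distances.* Every $z\in Z$ lies in the cut at $o$ and has $d(z)\le5H$. Since $\Lambda H=D^2$, this gives $Z\subset\Omega:=B(x_0,5D)$. All operations except the last lower $f$ by less than $D$ in total. A drop or a success lowers $f$ by at least $\kappa$, so its square root term in (7) or Lemma 3.1(iii) is at most its decrease. After a failure, $b^+$ is one of the iterates $x$. Summing the displacements with (13) gives (10). Inductively, it also gives $|b-x_0|\lesssim D$ before each run. Hence $d(b)\le2^\ell\delta$ for large $D$, and each bisection costs $O(\log D)$ calls.

*Cost.* By (13), the inertial runs cost $\lesssim n\sqrt{\kappa n}=N$. Since $\kappa\le\sqrt{\kappa n}$, there are $O(\sqrt{\kappa n})$ drops, each of expected cost $\lesssim D^\eta n$.

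*Correctness.* Let $z$ minimize $f$ on $B(x_0,D)$. By (4), the numbers $\langle u_i,x_i-z\rangle$ are nonnegative. By Proposition 2.4, their mean is at most $H$. So, with probability at least $1/2$,
$$d(z)\le2H+\frac{(2D)^2}{2\Lambda}=4H.$$
On this event, returning with $\rho>4H$ implies $z\notin\Pi$, and hence $f(b)<f(z)$. □

**Lemma 3.3** *$(D_j)$ implies $(D_{j+1})$.*

*Proof* If $K\le\kappa^3$, or if $K$ is bounded, use Proposition 2.1. Otherwise put $N=\mathcal N_{j+1}(K)$. Then $K\ge\kappa N\ge\max\{\kappa^3,\sqrt{\kappa K}\}$.

Let $1\le A\lesssim1$ bound the hidden factor in (10) for all $D\le K^2$. Fix an integer $J\ge1/\eta$, and set
$$t=\big\lceil(K/(\kappa N))^{1/J}\big\rceil,\qquad\Gamma_l=\kappa Nt^{J-l},\qquad D_l=4(2A)^{J-l}\Gamma_l\qquad(0\le l\le J).$$
Thus $K\le\Gamma_0\le D_0\lesssim K$.

We return as soon as a search or a classical step yields a point of value at most $f(x)-K$. Until then, by (10), a search of radius $D_l$ moves the point by at most $2AD_l$. Each search is repeated $O(\log K)$ times and the best result is kept. With probability at least $1/2$, all the $Jt+1$ searches below then satisfy (11), unless we stop. We argue on this event.

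Call a point $c$ *$l$-flat* if $f\ge f(c)-\Gamma_l$ on $B(c,D_l)$. If $\mathrm{Search}(c,D_l)$ lowers $f$ by at most $\Gamma_l$, then $c$ is $l$-flat by (11).

First run $\mathrm{Search}(x,D_0)$. Unless we stop or return, $x$ is $0$-flat. From an $l$-flat point $c$, run $t$ successive searches of radius $D_{l+1}$. Their results stay within $2AtD_{l+1}=D_l$ of $c$. So the smallest of their decreases is at most $\Gamma_l/t=\Gamma_{l+1}$, and the starting point of that search is $(l+1)$-flat.

From the resulting $J$-flat point, take $\lfloor2N\rfloor+1$ classical steps. If we neither stop nor return, Proposition 2.1 gives a decrease greater than $\Gamma_J$ within distance $2\kappa N+\sqrt{2\kappa K}\le D_J$. This contradicts flatness.

Hence the whole sequence stops or returns with probability at least $1/2$. If it does neither, restart it from $x$. In every run, the displacements before the last operation add up to $\lesssim K$, which gives (7). The expected cost is $\lesssim tK^\eta\mathcal N_{j+1}(D_0)\lesssim K^{2\eta}N$, and $\eta$ is arbitrary. □

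We can now state the first main result.

**Theorem 3.1** *For every $\eta>0$ there is $C_\eta$ such that, in every Hilbert space and for all $1\le\kappa\le K$, the complexity is at most $C_\eta K^\eta\mathcal N(K)$.*

*Proof* The exponents in (3) converge as $j\to\infty$, and $1\le\kappa\le K$. So there is $j$, depending only on $\eta$, with $\mathcal N_j(K)\le K^{\eta/3}\mathcal N(K)$. Apply $(D_j)$ with $\eta/3$. The procedure $\mathrm{Drop}(0,2K)$ cannot return, so it stops. Interrupt it after twice the bound on its expected cost, and use Markov's inequality. □

We turn to the lower bound. We construct convex subsets of $\mathbb R^N$ that shrink as a time $t$ increases, and use them as sublevel sets. They will be described by three kinds of terms:

- *Locks* force the coordinates upwards, one block after another.
- *Weights* make all active constraints move at compatible speeds, which yields a Lipschitz gradient.
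- *Fences* prevent small gradients at points with very negative coordinates.

Fix $\eta\in(0,1/2]$ and a power of two $N\ge2$. For real $n\ge1$ put
$$T_n=n^\eta\varphi(n),\qquad G_n=\sqrt{T_n},\qquad R_n=T_n/\sqrt n,\qquad S_n=\sqrt{\kappa nT_n}.$$
Proposition 2.2 gives $T_1=R_1=S_1=\kappa$ and
$$\kappa n\le T_n\le\kappa n^2,\quad2^{1+\eta}\le\frac{T_{2n}}{T_n}\le4,\quad G_n\le R_n\le S_n,\quad R_{2n}\ge\sqrt2R_n,\quad S_{2n}\ge2S_n.$$
For $p_*=\kappa^{1/2}n^{3/2}$, inequality (5) gives $R_{p_*}\ge S_n=p_*G_n/n$. Since $R_p/\sqrt p$ is nondecreasing, we obtain
$$R_p\le4S_n\ \Longrightarrow\ (p/n)G_n\le16S_n.\tag{14}$$
Put $\omega=(1-2^{-\eta})/4$ and $q=\lceil(20/\omega)\log_2(2T_N)\rceil$. From now on, $\lesssim$ hides a factor $q^C$, where $C$ depends only on $\eta$.

A *block* is a dyadic interval of $\{1,\dots,N\}$. The whole set is the *root*, and $\hat Q$ denotes the parent of $Q$. We write $T_Q$ for $T_{|Q|}$, and similarly for $G,R,S$. We let $|x|_Q$ be the Euclidean norm of the coordinates in $Q$, and put $\underline x_Q=\min_{j\le\max Q}x_j$.

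Give each block a time interval $[a_Q,a_Q+T_Q)$ and a local time $s_Q=(t-a_Q)/T_Q$. The root starts at $0$. The two children of $Q$ occupy consecutive intervals, the left child first, starting at $s_Q=\omega$. They end by $s_Q=1-3\omega$. A block is *current* if $0\le s_Q<1$, and *finished* if $s_Q\ge1$. A block other than the root is *locked* if $s_Q\ge1-2\omega$. We only consider times $t\le\bar t:=(1-\omega)T_N$.

Let $h(s)=\int_0^s\min\{r_+,1\}\,dr$. For a block $Q$ of size $n$, define
$$W_Q(x)=h\Big(\operatorname{smax}_{1/8}\Big(\frac78-\frac{x_j}{S_n}\Big)_{j\le\max Q}\Big),$$
$$U_Q(x)=h\Big(\operatorname{smax}_{1/(8n)}\Big(\frac78-\frac{x_j}{S_n}-\frac{(j+1-\min Q)_+}{4n}\Big)_{j\le\max Q}\Big).$$
By Proposition 2.5, these functions have the following properties:

- $0\le U_Q\le W_Q\le1+(-\underline x_Q)_+/S_n$.
- Both vanish near $x$ if $\underline x_Q>S_n$, whereas $U_Q\ge h(1/8)$ if $\underline x_Q\le S_n/2$.
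- Their gradients have $\ell^1$-norm at most $1/S_n$.
- $\|\nabla^2W_Q\|\lesssim S_n^{-2}$ and $\|\nabla^2U_Q\|\lesssim nS_n^{-2}\le1/T_n$.

Throughout, bounds on second derivatives mean bounds on the pointwise Lipschitz constants of first derivatives. The usual product and chain rule estimates apply to these.

Fix a smooth $\varpi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[\omega,1-\omega]$. Put
$$\vartheta(s)=\frac{\int_{-\infty}^s\varpi^q}{\int\varpi^q},\qquad\tilde\vartheta(s)=\vartheta\Big(\frac{s-1+2\omega}{2\omega}\Big),\qquad\zeta(s)=\frac1{1+e^{-q(s-1+2\omega)}}.$$
Then $\vartheta'\ge1$ on $[\omega,1-\omega]$, and
$$|\vartheta''|\lesssim\vartheta'+2^{-q},\quad|\tilde\vartheta''|\lesssim\tilde\vartheta'+2^{-q},\quad\zeta'\le q\zeta,\quad|\zeta''|\le q\zeta'.\tag{15}$$

For each block $P$ other than the root, let $E_P=\sum_{Q\subset\hat P}\sigma_{P,Q}$, where the sum includes $Q=\hat P$ and
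$$\sigma_{P,Q}=\begin{cases}G_Q\,\vartheta(s_Q)\big[(1-\tilde\vartheta(s_Q))U_Q+\tilde\vartheta(s_Q)W_Q\big]&\text{if }S_Q\le R_P\quad\text{(a variable weight)},\\ G_Q\,\vartheta(s_Q)&\text{if }S_Q>R_P\quad\text{(a fixed weight)}.\end{cases}$$
The lock of $P$, the fence of $P$ and the fence of the root are, respectively,
$$\frac{32\,\zeta(s_P)\,|(R_P-x)_+|_P+cE_P}{R_P},\qquad\frac{(s_P)_+\,|(-1-x)_+|_P}{T_P},\qquad\frac{|(-1-x)_+|}{2T_N-t}.$$
Positive parts are taken coordinatewise, and $c\in(0,1]$ will be chosen below. Finally, let
$$\Phi(x,t)=\sum_A\psi(A(x,t)),\qquad\psi(s)=(s-1)_+^q,$$
where $A$ runs over all locks and fences. Every weight, lock and fence is nonnegative, convex in $x$, nonincreasing in each $x_j$ and nondecreasing in $t$. The same is therefore true of $\Phi$.

At a point $(x,t)$, let $Q_*$ be the smallest current block with $\underline x_Q\le S_Q$, or the root if there is none. Put $G=G_{Q_*}$.

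**Lemma 3.4** *Let $\Phi(x,t)\le1$ and let $P$ be a block other than the root. The following hold, with constants independent of $c$.*

(i) *If $P$ is locked, then $x_j\ge\frac78R_P$ for $j\in P$. If $s_P\ge0$, then $|(R_P-x)_+|_P\lesssim T_P$.*

(ii) *Let $S_n\le R_P$. The finished blocks $Q$ of size $n$ with $\underline x_Q\le S_n$ satisfy $\sum G_Q\le16S_n$. If there is such a block, then $G\le4S_n$.*

(iii) *$E_P\lesssim R_P$.*

*Proof* Every $A$ is at most $2$. The first part of (i) follows from $\zeta(s_P)\ge1/2$. The second follows from the fence of $\hat P$, since $s_{\hat P}\ge\omega$.

For (ii), let $p$ be the least power of two with $\frac78R_p>S_n$. Then $n<p\le2|P|$ and $R_p\le4S_n$. Given such a block $Q$, choose $j\le\max Q$ with $x_j\le S_n$, and let $B$ be the block of size $p$ containing $j$. It has started, and by (i) it is not locked, so it is current. The block $Q$ cannot lie to the left of $B$, since $j\le\max Q$. It cannot lie to the right, since it is finished.

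Thus all these blocks $Q$ lie in the unique current block $B$ of size $p$, and (14) bounds the sum. Moreover $\underline x_B\le S_B$, so $G\le G_B\le R_B\le4S_n$.

For (iii), consider first a variable weight. By (i), $W_Q\le1$ if $Q$ is finished, and
$$W_Q\lesssim T_Q/S_Q\quad\text{if }Q\text{ is current}.\tag{16}$$
Since $G_QT_Q/S_Q\le R_Q\le S_Q$, (ii) shows that the variable weights add up to $\lesssim R_P$.

Let $n_0$ be the largest power of two with $S_{n_0}\le R_P$, so that $R_P\le4S_{n_0}$. As $G_n/n$ is nonincreasing, the fixed weights of any one size add up to at most $2|P|G_{n_0}/n_0$. By (14) this is at most $32R_P$. There are at most $q$ sizes. □

We fix $c\gtrsim1$ so that $cE_P\le R_P/2$ in Lemma 3.4. A lock or fence is called *active* if its value is at least $1$.

**Lemma 3.5** *Let $\Phi(x,t)=1$. There are $\lesssim1$ active terms, and each of them satisfies*
$$0<\partial_tA\lesssim G^{-2},\qquad\partial_tA\lesssim|\nabla A|\lesssim G\,\partial_tA,\tag{17}$$
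$$\|\nabla^2A\|+G|\nabla\partial_tA|+G^2|\partial_t^2A|\lesssim\partial_tA.\tag{18}$$
*If $A$ is an active lock, of a block $P$, then $s_P>1-3\omega$ and $\partial_tA\gtrsim1/(R_PG)$.*

*Proof* Suppose that the fence of a block $P$ other than the root is active. Then $P$ has started and contains a negative coordinate. So $P$ is current and $G^2\le T_P$. By Lemma 3.4(i), $T_P\le|(-1-x)_+|_P\lesssim T_P$ and $s_P\gtrsim1$. Thus $\partial_tA$ and $|\nabla A|$ are of order $1/T_P$, and all second derivatives are $\lesssim T_P^{-2}$. This gives (17) and (18). For the root, argue in the same way with $2T_N-t$ in place of $T_P$.

Now let the lock of $P$ be active, and put $Y=\zeta(s_P)|(R_P-x)_+|_P$. Then $R_P/64\le Y\le R_P/16$. The root fence gives $|(R_P-x)_+|_P\le6T_N+2(-t)_+$. If $s_P\le1-3\omega$, then $\zeta(s_P)\le\exp(-q\omega-q(-t)_+/T_N)$, which makes $Y$ too small. Hence $s_P>1-3\omega$.

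Some $j\in P$ has $x_j<R_P<\frac78R_{\hat P}$. So $\hat P$ is not locked, $s_{\hat P}\in[\omega,1-\omega]$, and $Q_*\subset\hat P$. In particular $G^2\lesssim T_P$ and $G\lesssim R_P$. Active terms thus belong to current blocks or their children, which bounds their number.

Every current block $Q$ has $\max Q\ge\max P$, so $\underline x_Q<R_P$. Therefore a current weight, fixed or variable, either vanishes near $(x,t)$ or has $\underline x_Q\le S_Q$. In the latter case $G_Q\ge G$.

If $Q_*=\hat P$, its weight is fixed and has time derivative at least $1/G$. Otherwise the parent $Q$ of $Q_*$ is contained in $\hat P$, and has $s_Q\in[\omega,1-3\omega]$ and $\underline x_Q\le S_Q/2$. Its weight has time derivative $\gtrsim1/G$. In both cases,
$$\partial_tE_P\gtrsim1/G.\tag{19}$$

We next bound the derivatives of the weights that do not vanish near $(x,t)$.

- A current variable weight of size $n$ has $|\nabla\sigma|\le1$, $\|\nabla^2\sigma\|\lesssim1/G_n$ and $|\nabla\partial_t\sigma|\lesssim1/(G_nS_n)$. By (16), it also has $\partial_t\sigma\lesssim(\kappa n)^{-1/2}\le S_n/T_n\le R_P/G^2$.
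- A current fixed weight does not depend on $x$. It has $\partial_t\sigma\lesssim1/G_n\le n^{-1/2}$, and $1/G_n\lesssim R_P/G^2$.
- In both cases, (15) gives $|\partial_t^2\sigma|\lesssim(\partial_t\sigma+1/G_n)/T_n$. For the cross term, we use that $\vartheta\gtrsim1$ on the support of $\tilde\vartheta'$.
- Finished weights have zero time derivatives. By Lemma 3.4(ii), those of size $n$ have total gradient $\lesssim1$ and total Hessian $\lesssim1/S_n\lesssim1/G$.

For $Y$ itself we have
$$|\nabla Y|=\zeta(s_P),\quad\|\nabla^2Y\|\lesssim\frac1{R_P},\quad\partial_tY\lesssim\frac{R_P}{T_P},\quad|\nabla\partial_tY|\lesssim\frac1{T_P},\quad|\partial_t^2Y|\lesssim\frac{\partial_tY}{T_P}.$$
Together with (19), these bounds give every assertion except $\partial_tA\lesssim|\nabla A|$.

For that inequality, note that $|\nabla A|\ge32\zeta(s_P)/R_P$, because all partial derivatives in $x$ have the same sign. If $P$ is locked, then $\zeta(s_P)\ge1/2$ and $\partial_tA\lesssim1/R_P$. If not, the only current blocks in $\hat P$ are $P$ and $\hat P$. Then $\partial_tE_P\lesssim|P|^{-1/2}=R_P/T_P$, so $\partial_tA\lesssim1/T_P$. Lemma 3.4(i) and $Y\ge R_P/64$ give $\zeta(s_P)\gtrsim R_P/T_P$, which completes the proof. □

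Define
$$\tau(x)=\max\{t\le\bar t:\Phi(x,t)\le1\},\qquad f=\chi\circ\tau.$$
The maximum exists because $\Phi(x,t)\to0$ as $t\to-\infty$. Here $\chi$ is smooth and convex, with $\chi'=-1$ for $t\le(1-3\omega)T_N$, with $\chi=0$ for $t\ge(1-2\omega)T_N$, and with $\chi''\lesssim1/T_N$. Put $\gamma=1/64$ and
$$\Omega_k=\{x\in\mathbb R^N:|x_j|<\gamma\text{ for all }j>k\}.$$

**Lemma 3.6** *The function $f$ is quasiconvex, nonnegative and nonincreasing in each coordinate, and $f(0)\le T_N$. Its gradient has norm $\lesssim G_N$ and Lipschitz constant $\lesssim1$. On $\Omega_{N-1}$ we have $|\nabla f|\gtrsim1$.*

*Proof* The sets $\{\tau\ge t\}=\{\Phi(\cdot,t)\le1\}$ are convex, and $\Phi(0,0)=0$. With the monotonicity of $\Phi$, this gives the first sentence.

By Lemma 3.5, $\partial_t\Phi>0$ wherever $\Phi=1$. So $\tau$ is continuous. On $\{\tau<\bar t\}$, the implicit function theorem gives $\nabla\tau=-\nabla\Phi/\partial_t\Phi$. The gradients of the $\lesssim1$ active terms lie in one orthant, so (17) yields
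$$1\lesssim|\nabla\tau|\lesssim G.$$
Differentiating once more and using (17) and (18), we get
$$\partial_t\Phi\,\|\nabla^2\tau\|\lesssim\sum_{A\text{ active}}\big(\psi'(A)\,\partial_tA+\psi''(A)(G\partial_tA)^2\big)\lesssim\partial_t\Phi+\sum_{A\text{ active}}\psi''(A)\,\partial_tA.$$

If $t=\tau(x)<0$, only the root fence is active. Its value is $2$, and $\psi''(2)\le q\psi'(2)$. If $t\ge0$, some active term has $\psi'(A)\gtrsim1$, so $\partial_t\Phi\gtrsim T_N^{-2}\ge2^{-q}$. We also have $\psi''\lesssim\psi'+2^{-q}$. In both cases $\|\nabla^2\tau\|\lesssim1$.

Hence $\|\nabla^2f\|\lesssim1+G^2/T_N\lesssim1$ on $\{\tau<\bar t\}$, and $f$ vanishes near every other point. Finally, on $\Omega_{N-1}$ the block $\{N\}$ is not locked at time $\tau(x)$, so $\chi'(\tau(x))=-1$. □

It remains to show that a global proximal step discovers only a few coordinates. Call $i\in\{1,\dots,N-1\}$ *good* if every block $Q$ containing $i+1$ has at least $|Q|/q$ elements greater than $i$. Each block size excludes at most $N/q$ indices. So at least $19N/20-1\ge N/4$ indices are good.

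**Lemma 3.7** *There is a number $1\le\Theta\lesssim1$, which may be increased at will, such that the following hold.*

(i) *Let $1\le i<N$ and $X\ge\gamma$. Suppose that $x_i\le X$ and that $x_j\ge-\gamma$ for $j>i$. If $\tau(x)\le a_{\{i+1\}}$, then $\sum_{j>i}|\partial_j\tau(x)|\lesssim X/\kappa$. If $X\le\kappa/16$, then $\tau(x)\le a_{\{i+1\}}$ holds automatically, and this sum is zero.*

(ii) *Let $i_0<\dots<i_{q+1}$ be good, let $v\in\Omega_{i_0}$ and $\lambda'\le\kappa/\Theta$, and let $y$ be the lexicographically least point of $\operatorname{prox}_{\lambda'}(v)$. Then $y-v$ and $\nabla f(v)$ vanish beyond coordinate $i_{q+1}$. These two vectors, $f(v)$ and $f(y)$ depend only on $\lambda'$ and the first $i_{q+1}$ coordinates of $v$.*

*Proof* For (i), work at the time $t=\tau(x)\le a_{\{i+1\}}$. Fences do not depend on the coordinates $j>i$ near $x$. By Lemma 3.5, blocks with an active lock contain no such coordinate. So these coordinates enter only through variable weights of current blocks $Q\ni i+1$, and for these blocks $\tilde\vartheta(s_Q)=0$.

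Let $n=|Q|$. In the definition of $U_Q$, entry $i$ exceeds each entry $j>i$ by at least $1/(4n)-2X/S_n$. By Proposition 2.5, the weight contributes only if $S_n/n<16X$. If it contributes, then also $G\le G_n$. Since $\partial_tA\gtrsim1/(R_PG)$ for active locks, its contribution to $\sum_{j>i}|\partial_j\tau|$ is
$$\lesssim\frac{GG_n}{S_n}\le\frac{T_n}{S_n}=\frac{S_n}{\kappa n}<\frac{16X}\kappa.$$
This proves the first assertion.

If $X\le\kappa/16$, the block $\{i\}$ is not locked at time $\tau(x)$, so $\tau(x)\le a_{\{i+1\}}$. No weight contributes, because $S_n/n\ge\kappa$.

For (ii), first let $y$ be any point of $\operatorname{prox}_{\lambda'}(v)$. The vector $\xi=y-v=-\lambda'\nabla f(y)$ has nonnegative entries. For large $\Theta$, it has norm at most $T_N^2$. The numbers
$$X_l=\gamma+\Big(\sum_{j>i_l}\xi_j^2\Big)^{1/2}\qquad(0\le l\le q)$$
therefore satisfy $X_0/X_q<2^q$. Choose $l\ge1$ with $X_{l-1}\le2X_l$, and put $i=i_l$ and $X=X_l$. Then $y_i\le2X$.

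Let $y'$ agree with $y$ up to coordinate $i$, and with $v$ afterwards. Global optimality gives
$$\frac{(X-\gamma)^2}{2\lambda'}\le f(y')-f(y)\le\tau(y)-\tau(y').\tag{20}$$
Apply (i), with $2X$, to the function $\min\{\tau,a_{\{i+1\}}\}$ along the segment $[y',y]$. This yields
$$\tau(y)-\tau(y')\lesssim X^2/\kappa+(\tau(y)-a_{\{i+1\}})_+.\tag{21}$$

If $\{i+1\}$ is not finished at time $\tau(y)$, the last term is at most $\kappa$. Otherwise it is at most $4T_Q$, where $Q$ is the largest finished block containing $i+1$. Since $i$ is good, $Q$ contains a block $B$ beyond $i$ with $|B|\ge|Q|/(2q)$. This block is locked, so $\xi_j\ge R_B/2$ on $B$. Hence $X\ge T_B/2\gtrsim T_Q$.

In either case, the last term of (21) is $\lesssim X+\kappa$. Combining (20) and (21), we find
$$\Theta(X-\gamma)^2\lesssim(X-\gamma)^2+\kappa^2.$$
For large $\Theta$ this gives $X-\gamma\le\gamma\kappa$, and so $2X\le\kappa/16$. By (i), $\xi_j=0$ for all $j>i$.

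Thus $\operatorname{prox}_{\lambda'}(v)$ is obtained by minimizing over the first $i_q$ coordinates, with the others frozen. By (i) with $X=\gamma$, the restriction of $f$ to $\Omega_{i_q}$ depends only on the first $i_q+1\le i_{q+1}$ coordinates. All assertions of (ii) follow. □

The second main result matches the first.

**Theorem 3.2** *For every $\eta>0$ there is $c_\eta>0$ such that, in every infinite-dimensional Hilbert space and for all $1\le\kappa\le K$, the complexity is at least $c_\eta K^{-\eta}\mathcal N(K)$.*

*Proof* We may assume $\eta\le1/2$. Enlarge $\Theta\lesssim1$ so that $\nabla f$ is $\Theta$-Lipschitz and $|\nabla f|>1/\Theta$ on $\Omega_{N-1}$. We use the parameters $L=\Theta$, $\varepsilon=1/\Theta$ and $\lambda=\kappa/\Theta$. By Remark 2.1, the construction is admissible whenever
$$\Theta^3T_N\le K.\tag{22}$$

Let $k_0<\dots<k_s$ be every $(q+1)$th good index, starting with the first. Then $s+1\ge N/(4q+4)$. Fix a method making $s$ calls. We run it on
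$$x\mapsto f(\langle x,u_1\rangle,\dots,\langle x,u_N\rangle),$$
with the selection rule of Lemma 3.7. The vectors $u_j$ form a subsequence of an orthonormal sequence $(e_r)$, chosen as follows.

Choose $u_1,\dots,u_{k_0}$ arbitrarily. Suppose that $u_1,\dots,u_{k_l}$ and the first $l$ answers have been defined. The next query $v$ is a random vector, and $\langle v,e_r\rangle\to0$ for every value of the seed. So there is a deterministic $r_l$ with
$$\mathbb P\Big(\sup_{r\ge r_l}|\langle v,e_r\rangle|\ge\gamma\Big)\le\frac1{4N}.$$
Take all later $u_j$ beyond $r_l$, and choose them now up to $j=k_{l+1}$. Compute $y-v$ and the rest of the answer as if the remaining coordinates of $v$ were zero.

With probability at least $3/4$, the coordinates of the $(l+1)$th query lie in $\Omega_{k_l}$ for every $l<s$. On this event, Lemma 3.7(ii) shows that all answers are the true ones. All queried and returned points then have coordinates in $\Omega_{N-1}$, and the method fails. So the complexity is at least $s+1\gtrsim N$.

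Finally, let $N$ be the largest power of two not exceeding $c'K^{-2\eta}\mathcal N(K)$, where $c'\in(0,1]$ depends only on $\eta$. If there is no such $N\ge2$, the bound follows because at least one call is needed. Otherwise, since $\varphi(n)/n$ is nondecreasing,
$$T_N\le K^\eta\,\frac N{\mathcal N(K)}\,K\le c'K^{1-\eta}.$$
Hence $\Theta$ is bounded by a constant times a power of $\log2K$, and (22) holds for small $c'$. The complexity is then at least a constant times $K^{-3\eta}\mathcal N(K)$. Since $\eta$ is arbitrary, the theorem follows. □

**Corollary 3.1** *Let $\mathcal H$ be infinite-dimensional and $k=\Delta/(\lambda\varepsilon^2)\ge1$. Consider all continuously differentiable quasiconvex functions with $f(0)-\inf f\le\Delta$. On this class, for every $\eta>0$, each method with stepsizes at most $\lambda$ needs at least $c_\eta k^{1-\eta}$ calls, whereas the classical method needs at most $2k+1$. This covers (2), started at $x_0=x_1=0$, with arbitrary adaptive or random $\theta_n$, $w_n$ and $\lambda_n\le\lambda$.*

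*Proof* Take $L=\sqrt k/\lambda$ in Theorem 3.2. Then $K=\kappa^3=k^{3/2}$ and $\mathcal N(K)=k$. The upper bound is Proposition 2.1, whose proof does not use $L$. □

**Remark 3.1** Three matters are not addressed by these results:

1. The factors $K^{\pm\eta}$ have not been reduced to constants.
2. Randomness is used in Lemma 3.2, so Theorem 3.1 makes no claim for deterministic methods when $\kappa<K^{1/3}$.
3. Theorem 3.2 does not apply in a fixed finite dimension.
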